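\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm,times,natbib}
\newtheorem{theorem}{\normalfont\scshape Theorem}
\newtheorem{lemma}{\normalfont\scshape Lemma}
\newtheorem{remark}{\normalfont\scshape Remark}
\DeclareMathOperator{\E}{\mathnormal{E}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\tnu}{\tilde{\bm{\nu}}}

\begin{document}

\title{Periodic stationarity of any order in multivariate autoregressive models with quadratic variance function}
\author{Claude}
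\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multivariate periodic autoregression with linear conditional mean and quadratic conditional variance, the first two unconditional moments do not depend on the response distribution. We determine what the same specification implies for moments of every other positive order, and for strict stationarity. For non-negative responses and arbitrary dimension, lag orders and period, we give necessary and sufficient conditions for a periodically stationary solution with finite $p$th moment to exist under every response distribution, and for one to exist under some response distribution. A single two-point response is shown to minimize the expectation of every function of the path with non-negative third derivatives. This yields attained bounds on unconditional moments and Laplace transforms. Second moments are obtained in closed form, and the criteria are extended to conditionally dependent units. The results are illustrated with models for infectious disease counts.
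\end{abstract}

\section{Introduction}

Weekly counts of infectious diseases are seasonal, serially dependent and overdispersed, and they are usually recorded in several regions or age groups at once. The endemic--epidemic model of \citet{Held2005} is widely used for such data. \citet{BH} embedded it in a class of multivariate periodic autoregressions defined by a linear conditional mean and a quadratic variance function. For the univariate model with one lag they found sufficient conditions for periodic stationarity in the mean and of second order. For the general model they assumed stationarity and computed second moments by iteration, or explicitly when the variance function is linear. The response distribution enters these results only through its mean and variance, which matters because its shape is seldom known.

Here we establish how far this freedom from distributional assumptions extends. For each order $p\geq0$, with $p=0$ standing for strict stationarity, the parameter space falls into three parts. In the first, every non-negative response with the given variance function admits a periodically stationary solution with finite $p$th moment. In the second, the answer depends on the response. In the third, no response admits such a solution. Our main result, Theorem~\ref{th:main}, identifies these parts exactly, boundaries included, for all dimensions and lag orders. The two conditions of \citet{BH} are its univariate first-order cases with $p=1$ and $p=2$. Theorem~\ref{th:comp} goes from finiteness to values, and extends the invariance of first and second moments to a sharp inequality for a large class of functions of the path.

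Section~\ref{sec:model} specifies the model and reviews earlier work. The results are stated in Section~\ref{sec:results} and illustrated in Section~\ref{sec:appl}. Open questions are collected in Section~\ref{sec:concl}, and the proofs are in the Appendix.

\section{The model and its response families}
\label{sec:model}

Following \citet{BH}, an \textsc{mpar}$(G,Q,R)$ process $\bY_t=(Y_{1t},\dots,Y_{Gt})^\top$ has conditional mean
\begin{equation}
\bl_t=\bm{\nu}_t+\sum_{q=1}^Q\bm{\phi}_{qt}\bY_{t-q}+\sum_{r=1}^R\bm{\kappa}_{rt}\bl_{t-r},\label{eq:mean}
\end{equation}
where $Q\geq1$ and $R\geq0$. Given the past $\F_{t-1}$, the components of $\bY_t$ are independent, with
\begin{equation}
\E(Y_{gt}\mid\F_{t-1})=\lambda_{gt},\qquad
\Var(Y_{gt}\mid\F_{t-1})=v_{gt}(\lambda_{gt})=a_{gt}\lambda_{gt}^2+b_{gt}\lambda_{gt}.\label{eq:var}
\end{equation}
All parameters are non-negative and have period $L$ in $t$, and all $\nu_{gt}$ are positive. Observations are non-negative, except in Theorem~\ref{th:second} and Remark~\ref{rem:real}, where they may be real and $v_{gt}$ may include a constant $c_{gt}$.

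A \emph{response family} is a periodic collection of distributions $F_{gt}(\lambda)$ on $[0,\infty)$, defined and weakly continuous for $\lambda\geq\nu_{gt}$, with mean $\lambda$ and variance $v_{gt}(\lambda)$. Nothing else is assumed about its shape.

Some examples are needed below; we drop the indices $g,t$. Let $Z\geq0$ be a \emph{multiplier} with mean one and variance $a$. The corresponding \emph{mixed Poisson family} takes $Y$ to be $b$ times a Poisson variable with conditional mean $\lambda Z/b$, or $Y=\lambda Z$ if $b=0$. Gamma multipliers give the negative binomial model for $b=1$ and the gamma model for $b=0$. The multiplier with
\begin{equation}
\pr(Z=1+a)=\frac1{1+a},\qquad \pr(Z=0)=\frac a{1+a}\label{eq:Z}
\end{equation}
gives the \emph{zero-inflated Poisson family}, studied for $b=1$ by \citet{Zhu2012}. Finally, the \emph{two-point family} is defined by
\begin{equation}
\pr(Y=y)=\lambda/y=1-\pr(Y=0),\qquad y=(1+a)\lambda+b.\label{eq:two}
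\end{equation}

Most stationarity results for such models rest on a contraction of the conditional mean. See \citet{Aknouche2018} for periodic mixed Poisson models, \citet{Aknouche2021} for stochastically ordered families, \citet{Fokianos2020} and \citet{Debaly2019} for multivariate counts, and \citet{Khabou2025} for periodic multivariate Poisson models. Second-moment conditions for negative binomial responses are given by \citet{Zhu2011} and, for first-order networks, by \citet{Santi2026}. For one fixed multiplier distribution, criteria in terms of products of random matrices go back to \citet{Kesten1973}, \citet{Nelson1990} and \citet{BP1992}, with counterparts for branching processes in random environment \citep{Key1987,Basrak2022}. Theorem~\ref{th:main}(iii) is of this familiar type. What is new, to our knowledge, is the exact answer over the whole class \eqref{eq:var}, whose members need have neither a multiplicative nor a branching structure.

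The extremal role of two-point distributions for a single variable with given mean and variance is classical \citep{Karlin1966,Denuit1998}. Applying such bounds one step at a time has precedents for branching processes \citep{Turnbull1973} and for martingales and sums \citep{Bentkus2004,Pinelis2016}, and \citet{Bellini2014} propagate the convex order through \textsc{garch} recursions. We use the same idea. Two properties of the family \eqref{eq:two} make it work here: it preserves the signs of third derivatives, and it satisfies an exact duality for Laplace transforms.

\section{Periodic stationarity of order $p$}
\label{sec:results}

\subsection{Definitions and growth rates}

For a given response family, we call the model \emph{periodically stationary of order $0$} if it has a solution $\{(\bY_t,\bl_t);t\in\mathbb{Z}\}$ whose law is invariant under the shift by $L$. It is \emph{periodically stationary of order $p>0$} if it has such a solution in which all $Y_{gt}$ and $\lambda_{gt}$ have finite $p$th moments.

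Stack $\bl_t,\dots,\bl_{t-R},\bY_{t-1},\dots,\bY_{t-Q}$ into a column vector $\bX_t$, and let $\mathbf{J}$ extract its first block, so that $\bl_t=\mathbf{J}\bX_t$. Equation \eqref{eq:mean} and the shifting of lags give
\begin{equation}
\bX_{t+1}=\tnu_{t+1}+\mathbf{C}_t\bX_t+\bB_t\bY_t,\label{eq:state}
\end{equation}
where $\tnu_t$ is $\bm{\nu}_t$ padded with zeros and $\bB_t,\mathbf{C}_t$ are non-negative periodic matrices. Put
\[
\bA_t(\mathbf{z})=\mathbf{C}_t+\bB_t\diag(\mathbf{z})\mathbf{J},\qquad \bar\bA_t=\bA_t(\mathbf{1}).
\]
We write $|\cdot|$ for the sum of the absolute entries of a vector or matrix. Let the $Z_{gt}$ be independent multipliers \eqref{eq:Z} with variances $a_{gt}$, let $\bm{\Pi}_n=\bA_{nL}(\bZ_{nL})\cdots\bA_1(\bZ_1)$, and define
\begin{equation}
\rho_p=\lim_{n\to\infty}(\E|\bm{\Pi}_n|^p)^{1/n}\quad(p>0),\qquad
\gamma=\lim_{n\to\infty}n^{-1}\E\log|\bm{\Pi}_n|\in[-\infty,\infty).\label{eq:rates}
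\end{equation}
By submultiplicativity both limits are infima. Thus $\rho_p<1$ if and only if the finite sum $\E|\bm{\Pi}_n|^p$ is below one for some $n$. For integer $p$ we have $|\bm{\Pi}_n|^p=|\bm{\Pi}_n^{\otimes p}|$, so $\rho_p$ is the spectral radius of $\E\{\bA_L(\bZ_L)^{\otimes p}\}\cdots\E\{\bA_1(\bZ_1)^{\otimes p}\}$; compare \citet{Protasov1997}. In particular $\rho_1$ is the spectral radius of $\bar\bA_L\cdots\bar\bA_1$. None of these rates involves $\nu_{gt}$ or $b_{gt}$.

\subsection{Explicit conditions for $G=Q=R=1$}

For the model $\lambda_t=\nu_t+\phi_tY_{t-1}+\kappa_t\lambda_{t-1}$ set
\[
h_m(p)=\frac{a_{m-1}\kappa_m^p+\{\kappa_m+(1+a_{m-1})\phi_m\}^p}{1+a_{m-1}},\qquad
\ell_m=\frac{a_{m-1}\log\kappa_m+\log\{\kappa_m+(1+a_{m-1})\phi_m\}}{1+a_{m-1}},
\]
with $\log 0=-\infty$ and $0\log0=0$.

\begin{theorem}\label{th:uni}
Let $G=Q=R=1$.
\begin{enumerate}
\item[(i)] For $1\leq p\leq2$, the model is periodically stationary of order $p$ under every response family if and only if $\prod_{m=1}^Lh_m(p)<1$.
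\item[(ii)] For $0<p\leq1$ and for $p\geq2$, it is so under some response family if and only if $\prod_{m=1}^Lh_m(p)<1$.
\item[(iii)] It is periodically stationary of order $0$ under some response family if and only if $\sum_{m=1}^L\ell_m<0$.
\end{enumerate}
\end{theorem}

Since $h_m(1)=\phi_m+\kappa_m$ and $h_m(2)=(\phi_m+\kappa_m)^2+\phi_m^2a_{m-1}$, the conditions in Theorems 1 and 2 of \citet{BH} are the endpoints of (i). The same product guarantees moments for $1\leq p\leq2$ and limits what is possible outside that range.

\subsection{Exact conditions for the multivariate model}

\begin{theorem}\label{th:main}
Let $G,Q,R$ and $L$ be arbitrary.
\begin{enumerate}
\item[(i)] For $0\leq p\leq2$, the model is periodically stationary of order $p$ under every response family if and only if the condition in the middle column of Table~\ref{tab} holds.
\item[(ii)] For $p\geq0$, it is so under some response family if and only if the condition in the last column holds.
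\item[(iii)] Under the zero-inflated Poisson family, it is periodically stationary of order $0$ if and only if $\gamma<0$, and of order $p>0$ if and only if $\rho_p<1$.
\end{enumerate}
If all $b_{gt}=1$, then (i) and (ii) remain true when only integer-valued families are admitted.
\end{theorem}

\begin{table}[ht]
\caption{Necessary and sufficient conditions for periodic stationarity of order $p$}
\label{tab}
\begin{center}
\def\arraystretch{1.2}
\begin{tabular}{lcc}
Order & Under every family & Under some family\\
\hline
$p=0$ & $\rho_1<1$ & $\gamma<0$\\
$0<p<1$ & $\rho_1<1$ & $\rho_p<1$\\
$1\leq p<2$ & $\rho_p<1$ & $\rho_1<1$\\
$p=2$ & $\rho_2<1$ & $\rho_2<1$\\
$p>2$ & see Remark~\ref{rem:heavy} & $\rho_p<1$
\end{tabular}
\end{center}
\end{table}

No irreducibility of the coefficient matrices is required. For $1<p<2$, a moment that is finite for zero-inflated Poisson responses is finite for all responses. For $p<1$ and $p>2$, a moment that is infinite for zero-inflated Poisson responses is infinite for all responses.

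\begin{remark}\label{rem:heavy}
Unless all $v_{gt}$ vanish, no condition can secure an order $p>2$ under every family, since the response itself may lack this moment. Take $V\geq0$ with mean one, variance one and no higher moments, and put $s=v(\lambda)/\lambda^2$. Let $Y=\lambda\{1+s^{1/2}(V-1)\}$ if $s\leq1$. Otherwise let $Y=\lambda VZ$, with an independent multiplier \eqref{eq:Z} of variance $(s-1)/2$.
\end{remark}

At $p=2$ the moments can be written down. Suppose $\rho_1<1$, and let $\bm{\mu}_t$ be the unique periodic solution of \eqref{eq:mean} with $\bY_t=\bl_t=\bm{\mu}_t$. Define $\bH_{tt}=\mathbf{I}$ and $\bH_{ts}=\mathbf{J}\bar\bA_{t-1}\cdots\bar\bA_{s+1}\bB_s$ for $s<t$. Let $\bm{\Theta}$ be the $GL\times GL$ matrix, indexed by unit and season, with entries
\begin{equation}
\Theta_{gt,g's}=\sum_{k\geq0}(\bH_{t,s-kL})_{gg'}^2
=(\mathbf{x}\otimes\mathbf{x})^\top(\mathbf{I}-\bm{\Phi}_t\otimes\bm{\Phi}_t)^{-1}(\mathbf{z}\otimes\mathbf{z}),\qquad t-L\leq s<t.\label{eq:Theta}
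\end{equation}
Here $\bm{\Phi}_t=\bar\bA_{t-1}\cdots\bar\bA_{t-L}$, $\mathbf{x}^\top$ is row $g$ of $\mathbf{J}$, and $\mathbf{z}$ is column $g'$ of $\bar\bA_{t-1}\cdots\bar\bA_{s+1}\bB_s$. Collect the $a_{gt}$ and the $v_{gt}(\mu_{gt})$ in vectors $\mathbf{a}$ and $\mathbf{v}$.

\begin{theorem}\label{th:second}
Consider a weakly continuous family, non-negative or real-valued, with $v_{gt}(\lambda)=a_{gt}\lambda^2+b_{gt}\lambda+c_{gt}$. Suppose that $\rho_1<1$ and that $v_{gt}(\mu_{gt})>0$ whenever $a_{gt}>0$. The following are equivalent: (a) $\rho_2<1$; (b) $\diag(\mathbf{a})\bm{\Theta}$ has spectral radius below one; (c) the model is periodically stationary of order $2$. In that case every solution with finite periodic first and second moments has mean $\bm{\mu}_t$ and
\[
\Cov(\bY_t,\bY_{t-d})=\sum_{s\leq t-d}\bH_{ts}\diag(\mathbf{w}_s)\bH_{t-d,s}^\top\quad(d\geq0),\qquad
\mathbf{w}=\{\mathbf{I}-\diag(\mathbf{a})\bm{\Theta}\}^{-1}\mathbf{v}.
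\]
\end{theorem}

The last series can be summed as in \eqref{eq:Theta}. This replaces the stationarity assumption in Theorems 4 and 5 of \citet{BH} by a criterion and lifts the restriction $a_{gt}=0$ in the latter. Criterion (b) is a periodic form of the mean-square small gain condition of control theory \citep{Lu2002}; see also \citet{Giraitis2002}.

\subsection{Sharp bounds on the unconditional distribution}

Let $\mathcal{C}$ be the class of three times continuously differentiable functions of finitely many non-negative variables whose partial derivatives of order three, mixed ones included, are all non-negative. A star marks the process with the two-point family \eqref{eq:two}.

\begin{theorem}\label{th:comp}
(i) Let $\bY_t$ be any non-negative process with conditionally independent components that satisfies \eqref{eq:mean} and \eqref{eq:var} from a fixed starting state. Its conditional laws may depend on the whole past. If $\bY^*_t$ has the same starting state, then
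\begin{equation}
\E f(\bY^*_1,\dots,\bY^*_n)\leq\E f(\bY_1,\dots,\bY_n)\qquad(f\in\mathcal{C}).\label{eq:comp}
\end{equation}

(ii) If $\gamma<0$, the two-point family has a strictly periodically stationary solution $\bY^*_t$, unique in law. Inequality \eqref{eq:comp} holds between it and any strictly periodically stationary solution under any response family, for all $f\in\mathcal{C}$ that are bounded below. For every finite linear combination $W$ of observations with non-negative weights,
\[
\E e^{-W}\leq\E e^{-W^*},\qquad \E W^p\geq\E (W^*)^p\quad(0<p\leq1\text{ or }p\geq2).
\]
If $\rho_1<1$, then also $\E W^p\leq\E(W^*)^p$ for $1\leq p\leq2$.
\end{theorem}

For a quadratic polynomial $f$, both $f$ and $-f$ lie in $\mathcal{C}$, and \eqref{eq:comp} reduces to the invariance of first and second moments. All monomials lie in $\mathcal{C}$, so the two-point family minimizes all mixed integer moments at once. The bounds cannot be improved, since \eqref{eq:two} is itself a response family.

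\begin{remark}\label{rem:real}
Non-negativity is essential. Let $G=1$, admit real-valued laws depending on the past, and fix the starting state and a time $T$. For $t\leq T$, $\E(Y_T^2\mid\F_t)$ is a non-negative quadratic polynomial in the observations, the same for all such laws. As a function of $Y_t$ it has the form $\alpha(Y_t-y_0)^2+\beta$. Give $Y_t$ the law with mean $\lambda_t$ on the points $y_0\pm\{(\lambda_t-y_0)^2+v_t(\lambda_t)\}^{1/2}$. Its variance is $v_t(\lambda_t)$, and the martingale $\E(Y_T^2\mid\F_t)$ becomes constant. Hence $\E|Y_T|^p=(\E Y_T^2)^{p/2}$ for all $p>0$. Over real-valued responses, no moment is therefore uniformly bounded unless the second is.
\end{remark}

\subsection{Extension to conditionally dependent units}

\citet{BH} raise the problem of relaxing conditional independence. Partition the units into groups that are conditionally independent of each other, and allow arbitrary dependence inside a group. A response family now assigns to each group and season a joint law that is weakly continuous in $\bl_t$ and satisfies \eqref{eq:var}. With a single group, no independence is assumed at all.

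\begin{theorem}\label{th:dep}
(i) Suppose that, for each $t$, $a_{gt}$ is constant within groups. In \eqref{eq:rates} and in the zero-inflated Poisson family, let the units of a group share one multiplier \eqref{eq:Z}. Then parts (i) and (iii) of Theorem~\ref{th:main} hold, and part (ii) holds for $p<2$.

(ii) For general $a_{gt}$, let $\bar a$ be their maximum in a group at time $t$, and let $\bar Z$ be a multiplier \eqref{eq:Z} with variance $\bar a$. In \eqref{eq:rates} use $Z_{gt}=1+(a_{gt}/\bar a)^{1/2}(\bar Z-1)$ for the units of this group, or $Z_{gt}=1$ if $\bar a=0$. Then the model is periodically stationary of order $2$ under every response family if and only if $\rho_2<1$.
\end{theorem}

\section{Application to models for infectious disease counts}
\label{sec:appl}

The negative binomial endemic--epidemic model has $b=1$ and $a=1/\psi$. With one unit, constant parameters and untruncated geometric lag weights it falls under Theorem~\ref{th:uni} with $L=1$. The following parameter values are illustrative.

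First take strong overdispersion, with $a=2$, $\phi=0.4$ and $\kappa=0.5$. Then $h(1)=0.9$ and $h(2)=1.13$, so the mean is finite and the variance is not. The function $h(p)=(2\cdot0.5^p+1.7^p)/3$ crosses one at $p_*\approx1.60$. Every count family with variance $\lambda+2\lambda^2$ therefore gives finite moments of all orders below $p_*$, and the zero-inflated Poisson family does not give one of order $p_*$. The interpolation bound $h(p)\leq h(1)^{2-p}h(2)^{p-1}$ would only reach $p\approx1.46$.

Next take $a=0.1$, $\phi=0.7$ and $\kappa=0.26$. Now $h(2)\approx0.97$ but $h(4)\approx1.02$. The variance is finite, yet no response family with this variance function gives a finite fourth moment. Standard errors for empirical variances that rely on fourth moments are then unavailable, whatever the response. If $\phi$ is raised to $0.81$, then $\ell>0$ and no response family has a strictly stationary solution.

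Finally, consider $G$ homogeneously mixing regions, with $Q=1$, $R=0$, a common $a$, and all autoregressive coefficients equal to $\phi/G$. Under conditional independence, variances are finite if and only if $\phi^2(1+a/G)<1$. By Theorem~\ref{th:dep}, they are finite under every response family with arbitrary dependence if and only if $\phi^2(1+a)<1$. A common driver such as weather can thus cancel the stabilizing effect of averaging over regions.

\section{Conclusion and open questions}
\label{sec:concl}

For non-negative, conditionally independent responses we have determined at which orders a linear mean and a quadratic variance function force periodic stationarity, and at which they exclude it. The dependent case is not settled completely. We have not found the most favourable dependence for $p\geq2$. When dispersion parameters differ within a group, the entries of Table~\ref{tab} involving $\gamma$ or a non-integer $p$ also remain open. Lastly, the thresholds are sharp for integer-valued responses, but the bounds of Theorem~\ref{th:comp} need not be attained by them. Sharp versions for counts could be useful in outbreak detection.

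\appendix

\section{Proofs}

\subsection{Notation and auxiliary results}

Finite constants are denoted by $C$ and may change from line to line. They do not depend on time.

Stationary solutions are obtained as follows. By weak continuity, $\{\bX_{1+nL}\}$ is a Feller chain on the closed set of non-negative vectors with first block at least $\bm{\nu}_1$, or on the whole space for real-valued responses. If the $\bX_t$ are tight from one fixed starting state, the Krylov--Bogolyubov theorem gives an invariant law as a weak limit of averaged marginal laws \citep[Chapter 12]{Meyn2009}. The model is then periodically stationary of order $0$. If $\sup_t\E|\bX_t|^p<\infty$, it is so of order $p$, by Fatou's lemma.

The first lemma is the classical bound mentioned in Section~\ref{sec:model}.

\begin{lemma}\label{lem:two}
Let $W\geq0$ have mean $m>0$, and let $y=\E W^2/m<\infty$. Let $f$ be continuous on $[0,\infty)$ and three times differentiable on $(0,\infty)$. If $f'''\geq0$, then
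\[
\E f(W)\geq f(0)+m\{f(y)-f(0)\}/y,
\]
and if $f'''\leq0$ the inequality is reversed. For convex $f$ the right-hand side is non-decreasing in $y$.
\end{lemma}

\noindent\emph{Proof.} Let $q$ be the quadratic with $q(0)=f(0)$, $q(y)=f(y)$ and $q'(y)=f'(y)$. The interpolation remainder is $f(x)-q(x)=f'''(\zeta)x(x-y)^2/6$ for some $\zeta>0$. The law on $\{0,y\}$ with mean $m$ has the same first two moments as $W$, so $\E q(W)$ equals the right-hand side. The last claim is the monotonicity of chord slopes. \hfill$\square$

\medskip
At $y=(1+a)m$ the right-hand side equals $\E f(mZ)$, with $Z$ from \eqref{eq:Z}.

In the next two lemmas the $\bZ_t$ are any bounded non-negative vectors with mean $\mathbf{1}$, independent over $t$ and periodic in law, and $\gamma,\rho_p$ are defined from them by \eqref{eq:rates}. Fix $T$ and define row vectors and sums
\[
\br_T=\mathbf{1}^\top,\qquad \br_t=\br_{t+1}\bA_t(\bZ_t)\quad(t<T),\qquad
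N=\sum_{t\leq T}|\br_t|,\qquad S=\sum_{t\leq T}\br_t\tnu_t.
\]
The laws of $N$ and $S$ are periodic in $T$, and $S\leq CN$. Conversely,
\begin{equation}
\sum_{t=k}^T|\br_t|\leq C\Big(1+\sum_{t=k}^T\br_t\tnu_t\Big)\qquad(k\leq T).\label{eq:NS}
\end{equation}
Indeed, the first block of $\br_t$ is bounded by $C\br_t\tnu_t$, because all intercepts are positive. A lagged component of $\bX_t$ affects $\bX_{t+1}$ only through $\bl_{t+1}$ and by moving to the next lag, and it leaves the state within $Q+R$ steps. Each remaining entry of $\br_t$ is therefore at most $C$ times the sum of the first blocks of the $\br_s$ with $t<s\leq\min(t+Q+R,T)$, plus one if $t\geq T-Q-R$. Summing over $t$ gives \eqref{eq:NS}.

\begin{lemma}\label{lem:series}
The sums $N$ and $S$ are almost surely finite if and only if $\gamma<0$. They have finite $p$th moments if and only if $\rho_p<1$.
\end{lemma}

\noindent\emph{Proof.} By \eqref{eq:NS} it suffices to consider $N$. For $t<T$ we have $|\br_t|=|\bA_{T-1}(\bZ_{T-1})\cdots\bA_t(\bZ_t)|$. The factors are bounded, so the rates \eqref{eq:rates} do not depend on the season in which a period starts. If $\gamma<0$, then $|\br_t|$ decays geometrically almost surely, by the subadditive ergodic theorem. If $\rho_p<1$, then $\E|\br_t|^p$ decays geometrically, and $\E N^p<\infty$ follows from Minkowski's inequality or, for $p<1$, from subadditivity of $x^p$.

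Conversely, $N<\infty$ implies $|\br_t|\to0$. By Lemma 3.4 of \citet{BP1992}, if $\mathbf{M}_n$ is a stationary ergodic sequence of matrices with $\E\log^+|\mathbf{M}_0|<\infty$ and $\mathbf{M}_0\mathbf{M}_{-1}\cdots\mathbf{M}_{-n}\to0$ almost surely, then its top Lyapunov exponent is negative. Applied to products over whole periods, this gives $\gamma<0$. If $\E N^p<\infty$, dominated convergence gives $\E|\br_{T-nL}|^p<1$ for some $n\geq1$, and hence $\rho_p<1$. \hfill$\square$

\begin{lemma}\label{lem:mixed}
Consider the mixed Poisson family with multipliers $\bZ_t$, the Poisson variables being independent given $\bZ_t$ and the past. The model is periodically stationary of order $0$ if $\gamma<0$, and of order $p>0$ if $\rho_p<1$. For $p\geq1$ the condition $\rho_p<1$ is also necessary.
\end{lemma}

\noindent\emph{Proof.} With $\bm{\eta}_t=\bY_t-\diag(\bZ_t)\bl_t$, equation \eqref{eq:state} gives
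\begin{equation}
|\bX_T|=\br_k\bX_k+\sum_{t=k}^{T-1}\br_{t+1}(\tnu_{t+1}+\bB_t\bm{\eta}_t).\label{eq:expand}
\end{equation}
Given $\bX_k$ and $\bZ_k,\dots,\bZ_{T-1}$, the $\bm{\eta}_t$ have mean zero. For a stationary solution and $p\geq1$, the conditional Jensen inequality and $k\to-\infty$ give $\E|\bX_T|^p\geq\E S^p$. Necessity follows from Lemma~\ref{lem:series}.

For sufficiency fix $\bX_1$ and take $k=1$. The conditional mean of $|\bX_T|$ given the multipliers is at most $CN$. This gives tightness if $\gamma<0$, and bounded $p$th moments if $p\leq1$ and $\rho_p<1$.

For $p>1$ put $M_T=\max_{t\leq T}(\E|\bX_t|^p)^{1/p}$, which is finite. The $p$th absolute central moment of a Poisson variable with mean $m$ is at most $C(1+m^{p/2})$. Hence $(\E|\bm{\eta}_t|^p)^{1/p}\leq C(1+M_T^{1/2})$ for $t\leq T$. Since $\br_{t+1}$ is independent of $\bm{\eta}_t$, Minkowski's inequality in \eqref{eq:expand} and $\rho_p<1$ give $M_T\leq C(1+M_T^{1/2})$. So $M_T$ is bounded. \hfill$\square$

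\subsection{Proof of Theorem~\ref{th:uni}}

Here $\bX_t=(\lambda_t,\lambda_{t-1},Y_{t-1})^\top$. Only the first column of $\bA_t(Z_t)$ is non-zero, and it equals $(\kappa_{t+1}+\phi_{t+1}Z_t,1,Z_t)^\top$. Thus $|\bm{\Pi}_n|$ lies between $1$ and $C$ times $\prod_{t=1}^{nL-1}(\kappa_{t+1}+\phi_{t+1}Z_t)$. By independence, $\rho_p=\prod_mh_m(p)$ and $\gamma=\sum_m\ell_m$. The result is therefore a special case of Theorem~\ref{th:main}.

\subsection{Proof of Theorems~\ref{th:main} and \ref{th:dep}}
\label{app:main}

We work in the setting of Theorem~\ref{th:dep}(i). Theorem~\ref{th:main} corresponds to groups of size one. All auxiliary variables below are independent of the process under study. Sums over $g$ run over one group.

\medskip
\noindent\emph{Step 1: if $1\leq p\leq2$ and $\rho_p<1$, every family is periodically stationary of order $p$.}
For fixed $n$, $\E|\bm{\Pi}_n|^p$ is continuous in the $a_{gt}$. We can therefore choose $\epsilon>0$ such that $\rho_p<1$ still holds with $a'_{gt}=a_{gt}+\epsilon$. Denote the corresponding objects by $\bZ'_t$, $\br'_t$ and $N'$. Choose $K$ such that $v_{gt}(\lambda)\leq a'_{gt}(\lambda+K)^2$ for all $g,t$ and $\lambda\geq0$.

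For weights $s_g\geq0$, not all zero, the variable $W=\sum_gs_g(Y_{gt}+K)$ has conditional mean $m=\sum_gs_g(\lambda_{gt}+K)$. By Minkowski's inequality its conditional variance is at most $a'm^2$, where $a'$ is the common value in the group. For $\alpha\geq0$ the function $(\alpha+x)^p$ is convex with non-positive third derivative. Lemma~\ref{lem:two} gives
\begin{equation}
\E\Big\{\Big(\alpha+\sum_gs_gY_{gt}\Big)^p\,\Big|\,\F_{t-1}\Big\}
\leq\E\Big[\Big\{\alpha+\sum_gs_gZ'_{gt}(\lambda_{gt}+K)\Big\}^p\,\Big|\,\F_{t-1}\Big].\label{eq:step}
\end{equation}
By conditional independence this can be applied to one group after another, absorbing the other groups into $\alpha$.

Fix $\bX_1$. Expand $|\bX_T|=\br'_T\bX_T$ by \eqref{eq:state} and apply \eqref{eq:step} at $t=T-1,\dots,1$, each time conditioning on the multipliers already introduced. The weights at time $t$ are the entries of $\br'_{t+1}\bB_t$. We obtain
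\[
\E|\bX_T|^p\leq\E\Big\{\br'_1\bX_1+\sum_{t=1}^{T-1}\br'_{t+1}(\tnu_{t+1}+K\bB_t\bZ'_t)\Big\}^p\leq C\E(N')^p,
\]
which is bounded by Lemma~\ref{lem:series}.

\medskip
\noindent\emph{Step 2: necessary conditions for $p\geq1$.}
For any stationary solution, taking expectations in \eqref{eq:state} repeatedly gives $\E|\bX_T|\geq\E S$. Order $1$ therefore requires $\rho_1<1$.

Now let $p\geq2$ and let the groups have size one. The function $(\alpha+x)^p$ is convex with non-negative third derivative, and $v_{gt}(\lambda)\geq a_{gt}\lambda^2$. By Lemma~\ref{lem:two}, \eqref{eq:step} holds in the reverse direction with $K=0$ and $Z_{gt}$ in place of $Z'_{gt}$. Iterating backwards, discarding the non-negative term in the initial state, and using monotone convergence gives $\E|\bX_T|^p\geq\E S^p$. Order $p$ therefore requires $\rho_p<1$.

\medskip
\noindent\emph{Step 3: necessary conditions for $0\leq p<1$.}
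For weights $s_g\geq0$ put $W=\sum_gs_gY_{gt}$, $m=\sum_gs_g\lambda_{gt}$ and $\beta=\sum_gs_gb_{gt}$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\Var(W\mid\F_{t-1})\leq\Big\{\sum_gs_gv_{gt}(\lambda_{gt})^{1/2}\Big\}^2\leq m\sum_gs_g\frac{v_{gt}(\lambda_{gt})}{\lambda_{gt}}=am^2+\beta m.
\]
If $m>0$, Lemma~\ref{lem:two} bounds $\E(e^{-W}\mid\F_{t-1})$ above by $1-m(1-e^{-y})/y$, where $y=(1+a)m+\beta$.

Let $\tau$ be standard exponential, independent of the multiplier $Z$ of the group. Put $\omega=\min(1,\tau/\beta)$, with $\omega=1$ if $\beta=0$. For $x>0$,
\[
\E e^{-x\omega}=1-x\int_0^1e^{-xu}e^{-\beta u}\,du=1-\frac{x(1-e^{-x-\beta})}{x+\beta}.
\]
Taking $x=(1+a)m$ and averaging over $Z$ gives $\E e^{-\omega Zm}=1-m(1-e^{-y})/y$. Hence
\begin{equation}
\E\Big\{\exp\Big(-\sum_gs_gY_{gt}\Big)\,\Big|\,\F_{t-1}\Big\}
\leq\E\Big\{\exp\Big(-\omega Z\sum_gs_g\lambda_{gt}\Big)\,\Big|\,\F_{t-1}\Big\},\label{eq:laplace}
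\end{equation}
which is trivial if $m=0$. Equality holds for groups of size one under the two-point family. Note that $\omega$ depends on the weights but not on $\bl_t$.

Starting from a fixed non-negative row vector $\bu_T$, define backwards
\[
\bu_t=\bu_{t+1}\bA_t(\bm{\omega}_t\circ\bZ_t),
\]
where $\circ$ is the entrywise product. In each group the common entry of $\bm{\omega}_t$ is formed as above from the weights $\bu_{t+1}\bB_t$ and a fresh exponential variable. By \eqref{eq:state}, \eqref{eq:laplace} and the conditional independence of groups, induction gives
\begin{equation}
\E\exp(-\bu_T\bX_T)\leq\E\exp\Big(-\sum_{t=k+1}^T\bu_t\tnu_t-\bu_k\bX_k\Big)\qquad(k<T).\label{eq:dual}
\end{equation}

Consider a stationary solution and take $\bu_T=\theta\mathbf{1}^\top$ with $0<\theta\leq1$. On the event $\{\theta S>1\}$, let $j$ be the largest index with $\theta\sum_{t=j}^T\br_t\tnu_t>1$. It depends on the multipliers only. Write $\mathbf{b}_t=(b_{1t},\dots,b_{Gt})^\top$. Given the multipliers, the probability that $\bm{\omega}_t=\mathbf{1}$ for all $j\leq t<T$ is
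\[
\exp\Big(-\theta\sum_{t=j}^{T-1}\br_{t+1}\bB_t\mathbf{b}_t\Big)
\geq\exp\Big\{-C\theta\Big(1+\sum_{t=j+1}^T\br_t\tnu_t\Big)\Big\}\geq e^{-2C},
\]
by \eqref{eq:NS} and the choice of $j$. On that event $\bu_t=\theta\br_t$ for $j\leq t\leq T$, so $\sum_{t\leq T}\bu_t\tnu_t>1$. Dropping $\bu_k\bX_k$ from \eqref{eq:dual} and letting $k\to-\infty$, we find a constant $c>0$ such that
\begin{equation}
1-\E e^{-\theta|\bX_T|}\geq c\,\pr(S>1/\theta)\qquad(0<\theta\leq1).\label{eq:tail}
\end{equation}
Letting $\theta\to0$ shows that $S<\infty$ almost surely, so $\gamma<0$. For $0<p<1$, integrate \eqref{eq:tail} against $\theta^{-1-p}\,d\theta$ over $(0,1]$. The left-hand side gives at most $C\E|\bX_T|^p$ and the right-hand side gives $c\int_1^\infty x^{p-1}\pr(S>x)\,dx$. Order $p$ therefore requires $\E S^p<\infty$, that is, $\rho_p<1$.

This argument used only inequality \eqref{eq:laplace}, equation \eqref{eq:mean} with positive intercepts, and the non-negativity of the state.

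\medskip
\noindent\emph{Step 4: two further families.}
For $0<\epsilon<1$ let $Z^{(\epsilon)}$ have mean one and values in $\{1-\epsilon,1+a/\epsilon\}$. Its variance is $a$, and $Z^{(\epsilon)}\to1$ in $L^p$ as $\epsilon\to0$, for every $p<2$. In this step all units are taken conditionally independent, which is admissible for any grouping.

Suppose that $\rho_1<1$ and $1\leq p<2$. Choose $n$ with $|\bar\bA_{nL}\cdots\bar\bA_1|<1$. The entries of $\bm{\Pi}_n$ are linear combinations of products of distinct independent multipliers. With multipliers $Z^{(\epsilon)}_{gt}$ and small $\epsilon$ we therefore have $\E|\bm{\Pi}_n|^p<1$. By Lemma~\ref{lem:mixed} this mixed Poisson family is periodically stationary of order $p$.

Suppose instead that $\rho_1\geq1$. Let $\delta=\min_{g,t}\nu_{gt}/2$ and, at conditional mean $\lambda$, use the mixed Poisson law with multiplier $Z^{(\delta/\lambda)}$. This is a response family. Since $\lambda Z^{(\delta/\lambda)}\geq\lambda-\delta$, the response is stochastically at least as large as the scaled Poisson variable with mean $\lambda-\delta$ and variance $b(\lambda-\delta)$. So \eqref{eq:laplace} holds for single units with $Z=1$ and with $\lambda_{gt}-\delta$ in place of $\lambda_{gt}$. The vectors $\bl_t-\delta\mathbf{1}$ are non-negative and satisfy \eqref{eq:mean} with the same coefficient matrices and with intercepts at least $\delta$. If a stationary solution existed, Step 3 with all multipliers equal to one would give $\log\rho_1<0$. Hence this family is not periodically stationary of order $0$.

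\medskip
\noindent\emph{Step 5: conclusion.}
Part (iii) of Theorem~\ref{th:main} follows from Lemma~\ref{lem:mixed} and Step 3. In part (i), sufficiency is Step 1, applied at order $\max(p,1)$. Necessity follows from (iii) for $p\geq1$ and from Step 4 for $p<1$. In part (ii), necessity is given by Steps 2 and 3. Sufficiency follows from Step 4 for $1\leq p<2$ and from (iii) otherwise. All families used as examples here are integer-valued when all $b_{gt}=1$. Groups of size one were required only for $p\geq2$ in Step 2, so Theorem~\ref{th:dep}(i) is proved as well.

The multipliers in Theorem~\ref{th:dep}(ii) are bounded and non-negative, so Lemma~\ref{lem:mixed} gives necessity. Within a group their covariances are $(a_{gt}a_{g't})^{1/2}$, so $\E|\bm{\Pi}_n|^2$ is continuous in the $a_{gt}$ and $\epsilon$ can be chosen as in Step 1. In the notation of that step, the right-hand side of \eqref{eq:step} with $p=2$ equals
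\[
(\alpha+m)^2+\Big\{\sum_gs_g(a'_{gt})^{1/2}(\lambda_{gt}+K)\Big\}^2.
\]
By Minkowski's inequality this is at least $\E\{(\alpha+W)^2\mid\F_{t-1}\}$. Thus \eqref{eq:step} holds, and the rest of Step 1 gives sufficiency.

\subsection{Proof of Theorem~\ref{th:second}}

By periodicity $(\bH_{t,s-kL})_{gg'}=\mathbf{x}^\top\bm{\Phi}_t^k\mathbf{z}$. Squaring and summing the geometric series gives \eqref{eq:Theta}.

Put $\bm{\varepsilon}_t=\bY_t-\bl_t$, so that $\bX_{t+1}=\tnu_{t+1}+\bar\bA_t\bX_t+\bB_t\bm{\varepsilon}_t$. Consider a solution with finite periodic first and second moments. The $\varepsilon_{gt}$ are centred and mutually uncorrelated. Since $\rho_1<1$, iteration gives
\[
\bl_t-\bm{\mu}_t=\sum_{s<t}\bH_{ts}\bm{\varepsilon}_s,\qquad
\bY_t-\bm{\mu}_t=\sum_{s\leq t}\bH_{ts}\bm{\varepsilon}_s
\]
in $L^2$. The variances $w_{gt}=\Var(\varepsilon_{gt})=v_{gt}(\mu_{gt})+a_{gt}\Var(\lambda_{gt})$ thus satisfy
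\begin{equation}
\mathbf{w}=\mathbf{v}+\diag(\mathbf{a})\bm{\Theta}\mathbf{w}.\label{eq:w}
\end{equation}
The rows of $\diag(\mathbf{a})\bm{\Theta}$ with $a_{gt}=0$ vanish. By \eqref{eq:w}, the principal submatrix on the other indices maps a positive vector to one that is strictly smaller in every entry. This gives (b), and solving \eqref{eq:w} gives the stated formulas. In particular (c) implies (b).

Assume (b), and let $\mathbf{w}\geq0$ solve \eqref{eq:w}. Start the process at time $1$ from the state formed from the $\bm{\mu}_t$. Its innovation variances satisfy
\[
w'_{gt}=v_{gt}(\mu_{gt})+a_{gt}\sum_{1\leq s<t}\sum_{g'}(\bH_{ts})_{gg'}^2w'_{g's},
\]
so $w'_{gt}\leq w_{gt}$ by induction. Second moments are therefore bounded, and (c) follows.

Neither (a) nor (b) involves $b_{gt}$, $c_{gt}$ or the response family. For the zero-inflated Poisson family, (b) is equivalent to (c) by the above, and (c) is equivalent to (a) by Theorem~\ref{th:main}(iii). Hence (a) and (b) are equivalent.

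\subsection{Proof of Theorem~\ref{th:comp}}

(i) List the observations by time, and within a time by unit, as $V_1,\dots,V_M$. By conditional independence, conditioning on earlier units at the same time does not change \eqref{eq:var}. The conditional mean of $V_i$ is an affine function $\lambda_i(V_1,\dots,V_{i-1})$ with non-negative coefficients and a positive constant term. By Taylor's formula, every member of $\mathcal{C}$ is bounded below by a quadratic polynomial. The $V_i$ have finite second moments, so the expectations below exist in $(-\infty,\infty]$.

For a function $f$ of one variable, its mean under \eqref{eq:two} is
\[
Uf(\lambda)=f(0)+\frac{f(y)-f(0)-bD(y)}{1+a},\qquad D(y)=\frac{f(y)-f(0)}y,\qquad y=(1+a)\lambda+b.
\]
For $k\geq1$ we have $D^{(k-1)}(y)=\int_0^1s^{k-1}f^{(k)}(sy)\,ds$, and Leibniz' rule gives $yD^{(k)}=f^{(k)}-kD^{(k-1)}$. Therefore
\begin{equation}
(Uf)^{(k)}(\lambda)=(1+a)^{k-1}\Big\{\Big(1-\frac by\Big)f^{(k)}(y)+\frac{kb}y\int_0^1s^{k-1}f^{(k)}(sy)\,ds\Big\}.\label{eq:deriv}
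\end{equation}
Since $y>b\geq0$, $f^{(k)}\geq0$ implies $(Uf)^{(k)}\geq0$. The same is trivially true for $k=0$.

Put $f_M=f$ and suppose that $f_i\in\mathcal{C}$ is a function of $x_1,\dots,x_i$. Applying $U$ in $x_i$, with the parameters belonging to $V_i$, gives a three times continuously differentiable function of $(x_1,\dots,x_{i-1},\lambda)$, $\lambda>0$. Consider a third derivative of this function that has order $k$ in $\lambda$. It equals $(U\tilde f)^{(k)}$, where $\tilde f$ is a derivative of $f_i$ of order $3-k$ in the other variables. It is therefore non-negative. Substituting $\lambda=\lambda_i(x_1,\dots,x_{i-1})$ and using the chain rule gives a function $f_{i-1}\in\mathcal{C}$.

By Lemma~\ref{lem:two}, applied conditionally, $\E f_i(V_1,\dots,V_i)\geq\E f_{i-1}(V_1,\dots,V_{i-1})$, with equality for the two-point family. Hence $\E f(V_1,\dots,V_M)\geq f_0=\E f(V_1^*,\dots,V_M^*)$.

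\medskip
(ii) For the two-point family, \eqref{eq:dual} is an equality. Start this process at time $k=T-nL$ from any fixed law. We have $\bu_t\leq|\bu_T|\br_t$ entrywise, and $N<\infty$ almost surely because $\gamma<0$. As $n\to\infty$, the Laplace transform of $\bX_T^*$ therefore converges to
\[
\E\exp\Big(-\sum_{t\leq T}\bu_t\tnu_t\Big).
\]
This limit does not depend on the initial law. It is at least $\E\exp(-|\bu_T|S)$, so it tends to one as $\bu_T\to0$. By the continuity theorem, $\bX_T^*$ converges in law. By the Feller property the limit is invariant, and the finite-dimensional laws from time $T$ onwards converge too. Starting from any invariant law shows uniqueness.

Now take $T=1$ and start the two-point process from the state $\bX_{1-nL}$ of the given stationary solution. Apply (i) conditionally on that state and let $n\to\infty$. If $f$ is bounded below, Fatou's lemma gives \eqref{eq:comp}. The functions $-e^{-W}$ and $(\epsilon+W)^p$, with $\epsilon>0$ and $0<p\leq1$ or $p\geq2$, lie in $\mathcal{C}$ and are bounded below. Letting $\epsilon\to0$ proves the displayed inequalities.

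Finally let $\rho_1<1$. For any stationary solution, $\E(|\bX_T|\mid\bX_{T-nL})\leq C+\epsilon_n|\bX_{T-nL}|$ with $\epsilon_n\to0$. By Jensen's inequality and stationarity, $\E\min(|\bX_T|,K)\leq C$ for every $K$. So the means are finite and equal $\bm{\mu}_t$, and $\E W=\E W^*$. For $1<p<2$ the claim now follows from the inequality for Laplace transforms and the identity
\[
w^p=c_p\int_0^\infty(e^{-\theta w}-1+\theta w)\theta^{-1-p}\,d\theta,\qquad c_p>0.
\]
Letting $p\uparrow2$ gives the case $p=2$.

\end{document}
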